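# Mean Fisher information overestimates decoding precision in ring networks dominated by disordered background connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information is the usual measure of how well an attractor network encodes position. We ask whether it can still be read out when the quenched noise in the couplings is strong. We consider the equilibrium ring of $N$ binary neurons of Kühn and Monasson, with a fixed symmetric unimodal input, Gaussian background couplings of large strength $g$, local couplings of at most a small multiple of $g$, and $N\ge g^5$. We prove that the mean Fisher information is of order $N/g$. Yet every decoder of a uniformly distributed position from one activity pattern, even one that knows all synapses, has a mean squared error at least of order $g^2/(N\ln^8 g)$. The population vector already reaches order $g^2/N$. The mutual information is $\ln(\sqrt N/g)+O(\ln\ln g)$, so the Brunel–Nadal formula, evaluated with the mean Fisher information, is too large by about $\frac12\ln g$ however large $N$ is. The reason is that almost all of the Fisher information sits on a small set of positions.

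## I. Introduction

Continuous attractor neural networks represent a position by a bump of activity on a ring of neurons [1]. Irregularities in the couplings break the symmetry of the ring and can pin the bump [2]. When they are strong, they drive the network into a glassy phase [3].

Kühn and Monasson [4] measured the damage through the Fisher information of a network with local and disordered couplings. Their replica-symmetric calculation shows that moderate disorder costs little. They pass from the disorder-averaged Fisher information to the mutual information with the formula of Brunel and Nadal [5], and they find that a linear readout comes close to the Cramér–Rao bound at weak disorder. For the glassy regime, which they do not analyse, they expect the Fisher information to be close to zero.

We ask how much of the Fisher information that remains at strong disorder can be extracted at all, and how much a decoder gains by knowing the random synapses. When the disorder $g$ is large and dominates the local couplings, we find that only a fraction $1/g$ can be extracted, up to logarithms. Knowledge of the synapses is worth at most a power of $\ln g$.

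The Fisher information is known to mislead when firing is sparse, when observation times are short, or when the noise is large or non-Gaussian [6–8]. The gap found here survives both the limit $N\to\infty$ and any number of repeated observations. Hendler, Segev and Shamir [9] showed that noisy readout weights can remove the advantage of an optimized linear decoder over a naive one. Our bound applies to arbitrary, perfectly tuned decoders. Work on parameter estimation in spin glasses [10] constructs $\sqrt N$-consistent estimators, whereas we determine how the best possible error depends on the disorder.

The mechanism has been predicted for the Sherrington–Kirkpatrick (SK) model. Its susceptibility is not self-averaging [11], and Le Doussal, Müller and Wiese [12] computed with replicas how the low-temperature response proceeds by jumps. On the rigorous side, the Parisi measure of the homogeneous model is now well understood, including low-temperature estimates by H.-B. Chen (see [13] and the references there). Decoding requires instead a bound on the Gibbs measure itself, at finite $N$ and with spatial structure. We prove such a bound directly, without the Parisi formula and without perturbing the model.

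In Sec. II we define the model and state the results on thermal fluctuations and on the Fisher information. In Sec. III we apply them to arbitrary decoders, to the linear readout and to the mutual information. Sec. IV discusses their limits. The longer proofs are in the appendices.

## II. Model and methods

### A. Network and parameter regime

Neuron $i\in\mathbb Z/N\mathbb Z$ prefers the position $r_i=i/N$ on the circle $\mathbb R/\mathbb Z$, whose distance we write $|\cdot|$. Activity patterns $n\in\{0,1\}^N$ have exactly $M=\lfloor fN\rfloor$ active neurons. Given the position $\xi$, they follow the law $P_J(n|\xi)\propto e^{H_\xi(n)}$, where

$$H_\xi(n)=\sum_{i<j}\Big(J_{ij}+\frac{K(r_i-r_j)}{N}\Big)n_in_j+\sum_i U(\xi-r_i)\,n_i .\tag{1}$$

The $J_{ij}$ are independent centered Gaussians of variance $g^2/N$. Up to the normalization of $g$ and $K$, this is the model of [4].

We fix $f\in(0,1)$ and an input profile $U$ that is $C^2$, even, not constant, and nonincreasing on $[0,\frac12]$. The kernel $K$ is even and need not be smooth. A periodized Gaussian input and a rectangular kernel are therefore allowed. Our regime is

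$$g\ge g_0,\qquad \sup|K|\le\kappa g,\qquad N\ge g^5 ,\tag{2}$$

where $\kappa>0$ is small enough and $g_0$ is large enough. These two numbers depend only on $f$ and $U$. So do the positive constants $c$ and $C$, which may change from line to line. All bounds are thus uniform as $N\to\infty$ at fixed $g$.

We write $L=\ln g$. Thermal averages, variances and covariances are $\langle\cdot\rangle_\xi$, $\mathrm{Var}_\xi$ and $\mathrm{Cov}_\xi$. The symbols $\mathbb E$ and $\mathbb P$ refer to the disorder and to any other randomness present.

### B. Measures of information

The Fisher information of one network is

$$\mathcal I_J(\xi)=\mathrm{Var}_\xi(S_\xi),\qquad S_\xi=\partial_\xi H_\xi=\sum_iU'(\xi-r_i)\,n_i .\tag{3}$$

Whenever $\xi$ is random, it is uniform and independent of $J$. Let $I_{\rm MI}$ be the mutual information between $\xi$ and $n$ for given $J$. In the regime they study, Kühn and Monasson identify $\mathbb E I_{\rm MI}$ for large $N$ with

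$$I_{\rm BN}=\frac12\int d\xi\,\ln\frac{\mathbb E\,\mathcal I_J(\xi)}{2\pi e}\tag{4}$$

(their Eq. (6), with the factor $\frac12$ of their Appendix D).

We will use instead a known bound that holds at any size (see [14]). Let $p(x|\xi)$ be a smooth family of laws on a finite set, with Fisher information $\mathcal I(\xi)$. On the circle, the maximum of a function is at most its mean plus half its total variation. Together with the Cauchy–Schwarz inequality, this gives

$$\mathcal N:=\sum_x\max_\xi p(x|\xi)\le1+\frac12\int d\xi\sum_x|\partial_\xi p(x|\xi)|\le1+\frac12\int d\xi\,\sqrt{\mathcal I(\xi)} .\tag{5}$$

For every estimator $\hat\xi(x)$ and every $\varepsilon>0$,

$$\mathbb P(|\hat\xi-\xi|\le\varepsilon)\le2\varepsilon\mathcal N,\qquad I(\xi;x)\le\ln\mathcal N .\tag{6}$$

The first bound holds because each $x$ contributes at most $2\varepsilon\max_\xi p(x|\xi)$. For the second, the mutual information is at most the mean Kullback–Leibler divergence of $p(\cdot|\xi)$ from any fixed law, and we choose the law $\max_\xi p(x|\xi)/\mathcal N$.

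Decoding is therefore limited by the mean of $\sqrt{\mathcal I_J}$. We will show that this is much smaller than the square root of the mean of $\mathcal I_J$.

### C. Thermal fluctuations at strong disorder

Let $v_i$ be the thermal variance of $n_i$, and let $D=\frac1N\sum_iv_i$. Two independent patterns of the same network differ on $2ND$ neurons on average. The following estimate is the main step of the paper. It holds whatever the ordered part of the network is.

**Theorem 1.** *Let $V$ be any deterministic real function of the pattern, and give the patterns with $M$ active neurons the weights $\exp(V(n)+\sum_{i<j}J_{ij}n_in_j)$. If $g\ge g_0$ and $N\ge g^2$, then*

$$\mathbb E D\le \frac Cg,\qquad \mathbb E\sqrt D\le\frac{CL^4}{g}.\tag{7}$$

*Here $g_0$ and $C$ depend only on $f$.*

The proof is in Appendix A. In the regime (2), Lemma 4 below also gives $\mathbb ED\ge c/g$. A typical value of $D$ is at most of order $L^8/g^2$, so the mean is dominated by rare events.

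### D. Mean and typical Fisher information

**Theorem 2.** *In the regime (2), for every $\xi$,*

$$\frac{cN}{g}\le\mathbb E\,\mathcal I_J(\xi)\le\frac{CN}g,\qquad \mathbb E\sqrt{\mathcal I_J(\xi)}\le\frac{C\sqrt N L^4}{g}.\tag{8}$$

*Moreover, for every $\varepsilon>0$,*

$$\mathbb P\Big(\int d\xi\,\mathcal I_J(\xi)<\frac{\varepsilon N}g\Big)\le C\varepsilon+\frac CN .\tag{9}$$

We prove (8) in Appendix B and (9) in Appendix C.

By (9), the large mean is not caused by exceptional networks: a typical network has a position-averaged Fisher information of order $N/g$. It is caused by exceptional positions. By (8) and Markov's inequality, the positions where $\mathcal I_J(\xi)\ge Ng^{-4/3}$ have expected length at most $CL^4g^{-1/3}$. They carry all but a fraction $Cg^{-1/3}$ of the mean Fisher information.

## III. Applications to decoding

### A. Limits on arbitrary decoders

Suppose that a decoder receives $T\ge1$ independent patterns from the same network at the same position. The mean Fisher information suggests a mean squared error of order $g/(TN)$.

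**Theorem 3.** *In the regime (2), every estimator that depends on the $T$ patterns and on $J$ satisfies*

$$\mathbb P(|\hat\xi-\xi|\le\varepsilon)\le C\varepsilon\,\frac{\sqrt{TN}L^4}{g}\quad\text{for all }\varepsilon>0,\qquad \mathbb E|\hat\xi-\xi|^2\ge\frac{c\,g^2}{TNL^8}.\tag{10}$$

*An estimator that does not depend on $J$ satisfies $\mathbb E|\hat\xi-\xi|^2\ge cg^2/N$. This last bound holds for every $T$ and needs no restriction on the size of $K$.*

*Proof.* Given $J$, the patterns have Fisher information $T\mathcal I_J$. Apply (5) and (6), average over $J$, and use (8) together with $\sqrt N\ge g$. This gives the first bound. Choosing $\varepsilon$ so that its right side equals $\frac12$ gives the second.

For an estimator that ignores $J$, the data have the law $\bar p=\mathbb E\prod_{t\le T}P_J(n^t|\xi)$. By Lemma 1 in Appendix A, the couplings contain independent Gaussian fields $h_i$ of standard deviation $s\ge cg$. The position enters only through $h_i+U(\xi-r_i)$. Gaussian integration by parts therefore gives

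$$\partial_\xi\bar p=\frac1{s^2}\,\mathbb E\Big[\prod_{t\le T}P_J(n^t|\xi)\sum_ih_iU'(\xi-r_i)\Big].$$

The sum of $|\partial_\xi\bar p|$ over all data is thus at most $C\sqrt N/g$. Now apply (5) and (6) as before. ∎

The first bound in (10) controls the typical error, so the loss is not an effect of rare gross mistakes.

### B. Linear readout

The population vector [15] uses two linear sums of the activity and no knowledge of the couplings:

$$\hat\xi_{\rm pv}=\frac1{2\pi}\arg\sum_jn_je^{2\pi\mathrm i r_j},$$

with an arbitrary value if the sum vanishes.

**Theorem 4.** *In the regime (2), for every $\xi$,*

$$\mathbb E\big\langle|\hat\xi_{\rm pv}-\xi|^2\big\rangle_\xi\le\frac{Cg^2}N .\tag{11}$$

The proof is in Appendix C. The population vector is therefore optimal up to a constant among decoders that ignore $J$. For a single pattern, it is optimal up to a factor $CL^8$ among all decoders. The product of the smallest possible mean squared error with the mean Fisher information lies between $cg/L^8$ and $Cg$, whereas attaining the Cramér–Rao value would make it one.

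### C. Mutual information

**Corollary.** *In the regime (2),*

$$\ln\frac{\sqrt N}g-C\le\mathbb E I_{\rm MI}\le\ln\frac{\sqrt N}g+4\ln\ln g+C .\tag{12}$$

*Consequently $I_{\rm BN}-\mathbb EI_{\rm MI}=\frac12\ln g+O(\ln\ln g)$, uniformly in $N$.*

*Proof.* The upper bound follows from (5), (6), Jensen's inequality and (8). Since $\xi$ is independent of $J$, we have $\mathbb EI_{\rm MI}=I(\xi;n,J)\ge I(\xi;\hat\xi_{\rm pv})$. The Gaussian maximizes the entropy at given second moment, so

$$I(\xi;\hat\xi_{\rm pv})\ge-\tfrac12\ln\big(2\pi e\,\mathbb E|\hat\xi_{\rm pv}-\xi|^2\big).$$

With (11) this gives the lower bound. Finally, $I_{\rm BN}=\frac12\ln(N/g)+O(1)$ by (8). ∎

## IV. Discussion and Outlook

When disorder dominates the local couplings, the Fisher information per neuron vanishes as $1/g$, in line with the expectation of [4]. The precision that can be reached vanishes faster, as $1/g^2$ up to logarithms. The identification of $\mathbb EI_{\rm MI}$ with (4), made in [4] for moderate disorder, therefore does not extend to strong disorder.

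This matters when readouts are compared with information bounds. If a linear decoder falls far short of the mean Fisher information, it is tempting to conclude that the rest is available to a decoder adapted to the heterogeneity of the network. Here almost none of the rest is available to any decoder. The picture of [12] suggests why. As the input moves, the activity jumps between nearly frozen patterns. The Fisher information is very large during a jump, but a pattern mostly reveals between which two jumps the position lies.

Our results are asymptotic in $g$. We have not optimized the constants or the power of the logarithm, and the bounds say nothing quantitative about the values of $g$ simulated in [4]. The overlap distribution used in [12] suggests that $\mathbb E\sqrt D$ is of order $(\ln g)/g$. Knowing the synapses might then give a real logarithmic advantage, which we have not proved.

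We have also assumed that patterns are drawn at equilibrium, which a glassy network may take very long to reach. Finally, Theorem 1 and the last bound of Theorem 3 hold for local couplings of any strength, but the other results need $\sup|K|\le\kappa g$. For much stronger local couplings a self-sustained bump is expected, and its displacement adds a collective mode to (3). The best decoding error in that phase remains open.

## Appendix A: Bounding the thermal fluctuations

We work in the setting of Theorem 1. We write $\chi_{ij}$ for the thermal covariance of $n_i$ and $n_j$, and set

$$\rho=\mathbb E\sqrt D,\qquad \tau=\frac{\sqrt L}{g}\Big(\rho+\frac1g\Big),\qquad \Delta_{ij}=v_iv_j-\chi_{ij}^2 .$$

The proof develops, for collective rearrangements, the classical idea that soft excitations of an SK glass frustrate one another [16]. Lemma 2 shows that two neurons rarely fluctuate independently. Lemma 3 shows that frequent fluctuations would produce many such pairs. Together they give an inequality for $\rho$ that can be solved.

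### 1. Random fields contained in the couplings

**Lemma 1.** *Up to a term that does not depend on $n$, we can write $\sum_{i<j}J_{ij}n_in_j=\sum_ih_in_i+H'(n)$. The $h_i$ are independent $N(0,s^2)$ variables, independent of $H'$, and $fg/2\le s\le g$.*

*Proof.* For $t\in\mathbb R^N$ let $(Bt)_{ij}=(t_i+t_j)/(M-1)$. Because the total activity is $M$, we have $\sum_{i<j}(Bt)_{ij}n_in_j=t\cdot n$. Also

$$B^{\mathsf T}B=\frac{(N-2)\,\mathrm{Id}+\mathbf 1\mathbf 1^{\mathsf T}}{(M-1)^2}.$$

Let $Bh^0$ be the orthogonal projection of $J$ on the range of $B$. It is independent of the remainder, which defines $H'$. The vector $h^0$ has covariance

$$s^2\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{2N-2}\Big),\qquad s^2=\frac{g^2(M-1)^2}{N(N-2)} .$$

Adding an independent Gaussian multiple of $\mathbf 1$ makes the covariance $s^2\,\mathrm{Id}$ and changes $h^0\cdot n$ only by a constant. ∎

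Since $v_i=\partial\langle n_i\rangle/\partial h_i$, integration by parts gives

$$\mathbb Ev_i=s^{-2}\,\mathbb E[h_i\langle n_i\rangle]\le C/g .\tag{A1}$$

This proves the first bound in (7).

### 2. An inequality for three replicas

**Lemma 2.** $\displaystyle\frac1{N^2}\sum_{i\ne j}\mathbb E\,\frac{\Delta_{ij}^2}{D}\le C\tau$.

*Proof.* Let $n^1,n^2,n^3$ be independent patterns of the same network. Put

$$w=n^1-n^2,\qquad k=\sum_iw_i^2,\qquad Q(w)=\sum_{i<j}J_{ij}w_iw_j .$$

Terms containing $1/k$ are set to zero when $k=0$. Gaussian integration by parts gives

$$\mathbb E\Big\langle\frac Qk\Big\rangle=\frac{g^2}N\,\mathbb E\Big\langle\frac1k\sum_{i<j}w_iw_j\big(n^1_in^1_j+n^2_in^2_j-2n^3_in^3_j\big)\Big\rangle .$$

Since $w\cdot n^1=-w\cdot n^2=k/2$, the inner sum equals

$$\frac{k^2}4-(w\cdot n^3)^2-\frac k2+\sum_iw_i^2n_i^3\ \ge\ A_1A_2-\frac k2 .$$

Here $A_1=w\cdot(n^1-n^3)$ counts the neurons at which replica 1 differs from both other replicas. Likewise $A_2=w\cdot(n^3-n^2)$ counts those at which replica 2 does. As $N\ge g^2$,

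$$\frac{g^2}N\,\mathbb E\Big\langle\frac{A_1A_2}k\Big\rangle\le\mathbb E\Big\langle\frac Qk\Big\rangle+\frac12 .\tag{A2}$$

To bound the right side, let $\psi(d)=\sqrt{d\ln(2e/d)}$. Let $R$ be the maximum of $Q(w)/[gk\,\psi(k/N)]$ over nonzero $w\in\{0,\pm1\}^N$. There are at most $(2eN/k)^k$ vectors with $k$ nonzero entries, and for each of them $Q(w)$ has variance at most $g^2k^2/(2N)$. For $t\ge2$, a union bound gives

$$\mathbb P(R>t)\le\sum_{k=1}^Ne^{-(t^2-1)k\ln(2eN/k)}\le N^{2-t^2}.$$

Hence $\mathbb E(R-2)_+\le N^{-2}$. On $(0,1]$ the function $\psi$ is increasing, at most $2$, and at most $C\sqrt L(\sqrt d+1/g)$. Using $\langle k\rangle=2ND$ and Jensen's inequality, we obtain $\mathbb E\langle Q/k\rangle\le Cg^2\tau$. Since $g^2\tau\ge1$, Eq. (A2) becomes

$$\frac1N\,\mathbb E\Big\langle\frac{A_1A_2}k\Big\rangle\le C\tau .\tag{A3}$$

Now write $A_1A_2=\sum_{i\ne j}\mathbf 1_{E_{ij}}$, where $E_{ij}$ is the event that replica 1 differs from the others at $i$ and replica 2 differs from the others at $j$. The pair $(n_i,n_j)$ has four possible values. The thermal probability of $E_{ij}$ is the sum of the four products of three of their probabilities. Expanding shows that this sum is $\Delta_{ij}$. By the Cauchy–Schwarz inequality,

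$$\Delta_{ij}^2\le\langle\mathbf 1_{E_{ij}}/k\rangle\,\langle k\rangle=2ND\,\langle\mathbf 1_{E_{ij}}/k\rangle .$$

Summing over $i\neq j$ and using (A3) proves the lemma. ∎

### 3. Counting the fluctuating neurons

Let $\ell_i=\ln[\langle n_i\rangle/(1-\langle n_i\rangle)]$. Its modulus is a thermal analogue of the flexibility of Newman and Stein [17]. We have $\frac14e^{-|\ell_i|}\le v_i\le e^{-|\ell_i|}$, and $v_i\ge\frac16$ when $|\ell_i|\le1$. For $\lambda\ge1$ define

$$D_\lambda=\frac1N\sum_je^{-|\ell_j|/\lambda}\ \ge D .$$

We use two facts about shifts of the fields.

**(S1)** We have $\partial\ell_j/\partial h_i=\chi_{ij}/v_j$. This is the difference between the conditional means of $n_i$ given $n_j=1$ and given $n_j=0$. It lies in $[-1,1]$ and equals $1$ for $j=i$. Also $|d\ln v_j/d\ell_j|\le1$. A shift of $h$ with $\ell^1$-norm $t$ therefore changes $D$ by at most a factor $e^t$, and $D_\lambda$ by at most a factor $e^{t/\lambda}$.

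**(S2)** Call $h_i$ *typical* if $|h_i|\le4s\sqrt L$. This fails with probability at most $2g^{-8}$. Shifting a typical field by at most $s/\sqrt L$ changes its Gaussian density by at most a factor $e^5$. For large $g_0$, every shift in the rest of this appendix is that small.

**Lemma 3.** *For $d\ge g^{-2}$ and $1\le\lambda\le g/L^2$,*

$$\mu(d):=\frac1N\sum_i\mathbb P(|\ell_i|\le1,\ D\le d)\le C\Big(\frac d\lambda+\lambda L\tau+g^{-6}\Big).$$

*Proof.* We split the event according to the size of $D_\lambda$.

*Case $D_\lambda\le200d$.* Fix all variables except $h_i$. The typical values of $h_i$ with $|\ell_i|\le1$ and $D_\lambda\le200d$ lie in an interval of length $2$. Suppose there is such a value $h^*$. By (S1), on the whole interval $[h^*-\lambda,h^*+\lambda]$ we have $e^{-|\ell_i|/\lambda}\ge e^{-2}$ and $D_\lambda\le200ed$. Comparing the two intervals by (S2) gives

$$\mathbb P(|\ell_i|\le1,\ D_\lambda\le200d)\le\frac C\lambda\,\mathbb E\big[e^{-|\ell_i|/\lambda}\,\mathbf 1(D_\lambda\le200ed)\big]+2g^{-8}.$$

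The average of $e^{-|\ell_i|/\lambda}$ over $i$ is $D_\lambda$. This case thus contributes at most $Cd/\lambda+2g^{-8}$.

*Case $D_\lambda>200d$.* When $D\le d$, the neurons with $|\ell_j|<3$ contribute at most $4e^3d$ to $D_\lambda$. Those with $|\ell_j|>2\lambda L$ contribute at most $g^{-2}\le d$. The others therefore carry at least half of $D_\lambda$. The indicator of the event $\{|\ell_i|\le1,\ D\le d,\ D_\lambda>200d\}$ is hence at most $\frac2N\sum_{j\ne i}F_{ij}$, where

$$F_{ij}=\frac{e^{-|\ell_j|/\lambda}}{D_\lambda}\,\mathbf 1\big(|\ell_i|\le1,\ 3\le|\ell_j|\le2\lambda L,\ D_\lambda\ge g^{-2}\big).$$

By Lemma 2, it suffices to prove

$$\mathbb EF_{ij}\le C\lambda L\;\mathbb E\,\frac{\Delta_{ij}^2}D+4g^{-6}.\tag{A4}$$

Since $F_{ij}\le g^2$, the last term covers the event that $h_i$ or $h_j$ is not typical.

Fix all variables except $h_i$ and $h_j$. The pair $(n_i,n_j)$ then follows an exponential family with full support on $\{0,1\}^2$, so $(h_i,h_j)\mapsto(\ell_i,\ell_j)$ is a diffeomorphism of the plane. Its Jacobian matrix is

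$$\begin{pmatrix}1&\alpha\\ \beta&1\end{pmatrix},\qquad\alpha=\frac{\chi_{ij}}{v_i},\quad\beta=\frac{\chi_{ij}}{v_j},\quad1-\alpha\beta=\frac{\Delta_{ij}}{v_iv_j}.$$

Consider the half-strip $|\ell_i|\le1$, $\ell_j\ge3$. The half-strip with $\ell_j\le-3$ is treated in the same way. There $|\beta|\le1$ and

$$|\alpha|\le v_j/v_i\le6e^{-\ell_j}\le0.3,$$

so the determinant lies in $[0.7,1]$. Inverting the matrix gives

$$\|\partial h/\partial\ell_i\|_1\le3,\qquad\|\partial h/\partial\ell_j\|_1\le1+18e^{-\ell_j}.$$

Let $x$ be a point of the half-strip with $\ell_j=t$. Let $y$ be any point of the box $|\ell_i|\le1$, $3\le\ell_j\le4$. Integrating the last two bounds gives $\|h(x)-h(y)\|_1\le t+7$. By (S1),

$$D(y)\le D_\lambda(y)\le e^{(t+7)/\lambda}D_\lambda(x).$$

In the box we have $\Delta_{ij}\ge0.7\,v_iv_j\ge c$. Therefore

$$F_{ij}(x)\le\frac{e^7}{D(y)}\le C\,\frac{\Delta_{ij}(y)^2}{D(y)} .$$

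Suppose that $t\le2\lambda L$ and that both fields are typical at $x$. By (S2) and the bound on the determinant, the probability density of $(\ell_i,\ell_j)$ at $x$ is at most $C$ times its value at $y$. Multiply the two inequalities, average over $y$ in the box, and integrate over $x$, which ranges over an area of at most $4\lambda L$. This proves (A4). ∎

### 4. Summing over scales

We start from $\rho=\frac1N\sum_i\mathbb E[v_i/\sqrt D]$. Let $D'$ be the part of $D$ that comes from neurons with $|\ell_i|>2L$ or with $h_i$ not typical. These neurons contribute $\mathbb E[D'/\sqrt D]\le(\mathbb ED')^{1/2}\le2/g$.

For any other neuron, compare $h_i$ with an arbitrary value $\tilde h_i$ at which $|\ell_i|\le1$, keeping the other variables fixed. By (S1),

$$\frac{v_i}{\sqrt D}\le\frac{Ce^{-|\ell_i|/2}}{\sqrt{D(\tilde h_i)}} .$$

We integrate over $h_i$, average over $\tilde h_i$, and use (S2). This gives

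$$\rho\le\frac2g+\frac CN\sum_i\mathbb E\,\frac{\mathbf 1(|\ell_i|\le1)}{\sqrt D}.\tag{A5}$$

Let $d_0=L^6/g^2$. At most $6ND$ neurons have $|\ell_i|\le1$, so the event $D\le d_0$ contributes at most $CL^3/g$ to (A5). The rest is at most $C\sum_d\mu(d)/\sqrt d$, where $d$ runs over the $O(L)$ values $2d_0,4d_0,\dots$ that do not exceed $1$. Lemma 3 with $\lambda=g\sqrt d/L^3$ gives

$$\frac{\mu(d)}{\sqrt d}\le C\Big(\frac{L^3}g+\frac{g\tau}{L^2}\Big).$$

Summing over $d$ and inserting the definition of $\tau$, we arrive at

$$\rho\le\frac{CL^4}g+\frac C{\sqrt L}\Big(\rho+\frac1g\Big).$$

For large $g_0$, the coefficient of $\rho$ on the right is at most $\frac12$. This proves Theorem 1. ∎

## Appendix B: Estimating the Fisher information

We now assume (2). A rotation by $1/N$ preserves the law of the network, so it suffices to treat $|\xi|\le1/N$. For use in Appendix C, we replace $U$ by the more general even profile

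$$b(x)=U(x)-t\cos2\pi x,\qquad0\le t\le1 .$$

For $1\le p<N/2$, let $z_p=n_p-n_{-p}$ and $\gamma_p=\mathbb E\,\mathrm{Var}_0(z_p)$. Let $W$ be the symmetric matrix of the total couplings in (1), with zero diagonal. We take $\kappa\le1$. The constants in Lemmas 4 and 5 depend neither on $t$ nor on $\kappa$.

We use the following standard bound [18]. A symmetric matrix of size at most $N$, with independent centered Gaussian entries of variance at most $\sigma^2/N$, has operator norm at most $C\sigma$, both in mean and with probability at least $1-e^{-N}$.

### 1. Fluctuations of mirror pairs

**Lemma 4.** *We have $\gamma_p\le C/g$ for all $p$. For every $\eta>0$ there is $c_\eta>0$ such that $\gamma_p\ge c_\eta/g$ for all but at most $\eta N$ values of $p$.*

*Proof.* The upper bound follows from $\mathrm{Var}_0(z_p)\le2v_p+2v_{-p}$ and (A1).

Let $n^{pj}$ be the pattern $n$ with the states of neurons $p$ and $j$ exchanged. Then

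$$|H_0(n^{pj})-H_0(n)|\le|(Wn)_p|+|(Wn)_j|+\|W\|+C .$$

Put $e_p=\frac1N\sum_j\langle|H_0(n^{pj})-H_0(n)|\rangle_0$. Since $\sum_i|(Wn)_i|\le N\|W\|$ and $\mathbb E\|W\|\le Cg$, we have $\sum_p\mathbb Ee_p\le CNg$. So $\mathbb Ee_p\le Cg/\eta$ for all but $\eta N$ values of $p$. Fix such a $p$.

Let $\zeta$ be the most likely value of $z_p$. Its thermal probability is at least $\frac13$. Every pattern has at least $cN$ neurons $j\ne-p$ with $n_j\ne n_p$, and exchanging $p$ with any of them changes $z_p$. Each exchange is a bijection of the patterns. With Jensen's inequality, this gives

$$\langle\mathbf 1(z_p\ne\zeta)\rangle_0\ge\frac1N\sum_{j\ne-p}\big\langle\mathbf 1(z_p=\zeta,\ n_j\ne n_p)\,e^{H_0(n^{pj})-H_0(n)}\big\rangle_0\ge ce^{-Ce_p}.$$

The field conjugate to $z_p$ is $u=(h_p-h_{-p})/2$. It is Gaussian with variance $s^2/2$, and it is independent of $h_p+h_{-p}$ and of all the other variables. For a large constant $R=R_\eta$, the following event has probability at least $\frac12$: we have $|u|\le Rg$, and two values $\zeta_-<\zeta_+$ of $z_p$ each have thermal probability at least $e^{-Rg}$.

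On this event, raising $u$ by $2Rg$ leaves probability at most $e^{-Rg}$ to $z_p<\zeta_+$. Lowering it by $2Rg$ does the same for $z_p>\zeta_-$. So, for a set of the other variables of probability at least $\frac12$, the mean $\langle z_p\rangle_0$ increases by at least $\frac12$ as $u$ crosses $[-3Rg,3Rg]$. Its derivative in $u$ is $\mathrm{Var}_0(z_p)$, and the density of $u$ on this interval is at least $c_\eta/g$. Integrating over $u$ proves the lower bound. ∎

### 2. Effect of the local connectivity

For coefficients $|a_p|\le1$, let $O_a=\sum_pa_pz_p$.

**Lemma 5.** *If $\kappa$ is below an absolute constant and $|\xi|\le1/N$, then*

$$\mathbb E\langle O_a^4\rangle_\xi\le CN^2,\tag{B1}$$

$$\Big|\mathbb E\,\mathrm{Cov}_\xi(O_a,O_{a'})-\sum_pa_pa'_p\gamma_p\Big|\le\frac{C\kappa N}g+C\sqrt N,\tag{B2}$$

$$\mathbb E\sqrt{\mathrm{Var}_\xi(O_a)}\le\frac{C\sqrt NL^4}g .\tag{B3}$$

*Proof.* We first take $\xi=0$. In the spirit of Nishimori's gauge transformation [19], we draw independent fair signs $\epsilon_p$ and exchange the labels $p$ and $-p$ whenever $\epsilon_p=-1$. This leaves the input, $D$ and $\mathrm{Var}_0(z_p)$ unchanged, and it turns $O_a$ into $\sum_pa_p\epsilon_pz_p$. The relabeled $J$ has the original law and is independent of $\epsilon$.

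For $p\ne q$ and signs $\sigma,\sigma'$, the relabeled couplings are

$$W_{\sigma p,\sigma'q}=J_{\sigma p,\sigma'q}+\frac{k^+_{pq}+\sigma\sigma'\epsilon_p\epsilon_q\,k^-_{pq}}N,\qquad k^\pm_{pq}=\frac{K(r_p-r_q)\pm K(r_p+r_q)}2 .$$

The remaining couplings do not depend on $\epsilon$. The relabeled Gibbs measure is a function of $W$ alone. By Bayes' rule, the law of $\epsilon$ given $W$ is proportional to $\exp(\frac12\epsilon^{\mathsf T}\Theta\epsilon)$, where

$$\Theta_{pq}=\frac{k^-_{pq}}{g^2}\sum_{\sigma,\sigma'}\sigma\sigma'\,W_{\sigma p,\sigma'q},\qquad\Theta_{pp}=0 .$$

The matrix $\Theta$ is the sum of a Gaussian matrix, with independent entries of variance at most $4\kappa^2/N$, and a matrix with entries bounded by $4\kappa^2/N$. Hence $\|\Theta\|\le\delta:=C_0\kappa$, with an absolute constant $C_0$, outside an event of probability $e^{-N}$. That event is determined by $W$ and contributes at most $CN^4e^{-N}$ to each estimate, so we discard it. We take $\kappa$ so small that $\delta\le\frac1{12}$.

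Following Bauerschmidt and Bodineau [20], we decouple the signs with an auxiliary vector $y$. Given $W$, let $(\epsilon,y)$ have the joint weight

$$\exp\big(-\tfrac12y^{\mathsf T}(\Theta+2\delta)^{-1}y+y\cdot\epsilon\big).$$

The marginal of $\epsilon$ is the required one. Given $y$, the signs are independent with means $\tanh y_p$. The marginal density $e^{-\Phi}$ of $y$ is even, and

$$\nabla^2\Phi\ge\frac1{3\delta}-1\ge\frac1{4\delta}.$$

By the Brascamp–Lieb inequality [21], the variance of any smooth function $F(y)$ is therefore at most $4\delta$ times the mean of $|\nabla F|^2$.

We apply this to $F=\sum_px_p\tanh y_p$, which has mean zero. It shows that the covariance matrix $\Sigma$ of the variables $\tanh y_p$ satisfies $0\le\Sigma\le4\delta$. Since $\mathbb E[\epsilon\epsilon^{\mathsf T}|W]=\mathrm{Id}+\Sigma-\mathrm{diag}\,\Sigma$, we obtain

$$\big\|\mathbb E[\epsilon\epsilon^{\mathsf T}|W]-\mathrm{Id}\big\|\le4\delta .\tag{B4}$$

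The same inequality applied to $F^2$ gives $\mathbb E[F^4|W]\le C\|x\|_2^4$. Given $y$, the difference $x\cdot\epsilon-F$ is a sum of independent centered terms bounded by $2|x_p|$. Hence $\mathbb E[(x\cdot\epsilon)^4|W]\le C\|x\|_2^4$, and the choice $x_p=a_pz_p$ proves (B1) at $\xi=0$.

Let $\Gamma$ be the thermal covariance matrix of the relabeled $z_p$. It is a function of $W$, it is positive semidefinite, and $\mathrm{tr}\,\Gamma\le2ND$. By (B4),

$$\Big|\mathbb E[\mathrm{Cov}_0(O_a,O_{a'})|W]-\sum_pa_pa'_p\Gamma_{pp}\Big|\le4\delta\,\mathrm{tr}\,\Gamma .$$

Averaging and using (A1) proves (B2) at $\xi=0$. The same bound gives $\mathbb E[\mathrm{Var}_0(O_a)|W]\le3ND$. Jensen's inequality and Theorem 1 then give (B3) at $\xi=0$.

Now let $|\xi|\le1/N$. For all patterns, $|H_\xi-H_0|\le C$ and $|S_\xi-S_0|\le C$. In particular,

$$P_J(n|\xi)\le C\,P_J(n|0).\tag{B5}$$

This extends (B1) and (B3) to such $\xi$. Since $b'$ is odd, $S_0=-\sum_pb'(r_p)z_p$ is a bounded multiple of some $O_a$. The derivative $\partial_\xi\mathrm{Cov}_\xi(O_a,O_{a'})$ is the joint third cumulant of $O_a$, $O_{a'}$ and $S_\xi$. By Hölder's inequality and (B1), its mean modulus is at most $CN^{3/2}$. Integrating over a length $1/N$ extends (B2). ∎

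### 3. Proof of Eq. (8)

Take $t=0$. Since $|S_\xi-S_0|\le C$, the bound on $\mathbb E\sqrt{\mathcal I_J}$ follows from (B3). From (B1) and (B2),

$$\mathbb E\,\mathcal I_J(\xi)=\sum_pU'(r_p)^2\gamma_p+O\big(\kappa N/g+\sqrt N\big).$$

The function $U'^2$ is bounded below by a positive constant on some subinterval of $(0,\frac12)$. Lemma 4, with $\eta$ equal to half its length, places the sum between $cN/g$ and $CN/g$, with $c$ independent of $\kappa$. The error is less than half of the lower bound once $\kappa$ is small and $g_0$ is large. ∎

## Appendix C: Analysis of the population vector

Define the components of the population vector along and across the true position by

$$X_\xi+\mathrm iY_\xi=\sum_jn_je^{2\pi\mathrm i(r_j-\xi)} .$$

Then $Y_0=\sum_p\sin(2\pi r_p)z_p$. For $|\xi|\le1/N$, both $|X_\xi-X_0|$ and $|Y_\xi-Y_0|$ are at most $2\pi$. By Lemmas 4 and 5 and rotation invariance, for every $\xi$,

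$$\mathbb E\langle Y_\xi^2\rangle_\xi\le CN,\qquad\mathbb E\,\mathrm{Var}_\xi(Y_\xi)\le CN/g .\tag{C1}$$

### 1. Length of the vector

We first use the profile $b$ of Appendix B. Reflection symmetry gives $\mathbb E\langle Y_0\rangle_0=0$. Moving $\xi$ from $0$ to $1/N$ rotates the disorder-averaged law of the pattern by $1/N$. Hence

$$\sin\Big(\frac{2\pi}N\Big)\,\mathbb E\langle X_0\rangle_0=\mathbb E\langle Y_0\rangle_{1/N}=\int_0^{1/N}d\xi\;\mathbb E\,\mathrm{Cov}_\xi(Y_0,S_\xi).$$

By Lemmas 4 and 5, and because $U'\le0$ on $[0,\frac12]$, the integrand is at least

$$\sum_p\sin(2\pi r_p)\,|U'(r_p)|\,\gamma_p-\frac{C(\kappa+t)N}g-C\sqrt N .$$

The sum is at least $cN/g$ by Lemma 4. For small $\kappa$ and large $g_0$, there are therefore constants $t_0,c_1>0$ such that

$$\mathbb E\langle X_0\rangle_0\ge3c_1N/g\qquad\text{for all }0\le t\le t_0 .\tag{C2}$$

Let $\mathcal Z(t)$ be the partition function at $\xi=0$, so that $\partial_t\ln\mathcal Z=-\langle X_0\rangle_0$. By (C2), the variable $\Lambda=\ln[\mathcal Z(0)/\mathcal Z(t_0)]$ has mean at least $3c_1t_0N/g$. It is a $2g\sqrt N$-Lipschitz function of the standard Gaussians $\sqrt NJ_{ij}/g$. By Gaussian concentration [18], $\Lambda\ge2c_1t_0N/g$ outside an event of probability $2e^{-cN/g^4}$.

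We now return to $t=0$, where $\langle e^{-t_0X_0}\rangle_0=e^{-\Lambda}$. Outside the exceptional event, Markov's inequality bounds the thermal probability of $X_0\le c_1N/g$ by $e^{-c_1t_0N/g}$. We combine this with (B5), rotation invariance and $N/g^4\ge N^{1/5}$. For every $\xi$ we obtain

$$\mathbb E\Big\langle\mathbf 1\Big(X_\xi\le\frac{c_1N}{2g}\Big)\Big\rangle_\xi\le Ce^{-cN^{1/5}}.\tag{C3}$$

### 2. Proof of Theorem 4

When $X_\xi>c_1N/(2g)$,

$$|\hat\xi_{\rm pv}-\xi|\le\frac{|Y_\xi|}{2\pi X_\xi}\le\frac{Cg|Y_\xi|}N .$$

By (C1), this case contributes at most $Cg^2/N$ to the mean squared error. By (C3), the other case contributes at most $C/N$. ∎

### 3. Proof of Eq. (9)

For each network,

$$\frac d{d\xi}\langle Y_\xi\rangle_\xi=-2\pi\langle X_\xi\rangle_\xi+\mathrm{Cov}_\xi(Y_\xi,S_\xi).$$

We integrate around the circle and apply the Cauchy–Schwarz inequality:

$$\Big(2\pi\int d\xi\,\langle X_\xi\rangle_\xi\Big)^2\le\int d\xi\,\mathrm{Var}_\xi(Y_\xi)\int d\xi\,\mathcal I_J(\xi).$$

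By (C3), the bound $|X_\xi|\le N$ and Markov's inequality, $\int d\xi\,\langle X_\xi\rangle_\xi\ge c_1N/(4g)$ outside an event of probability at most $C/N$. When this holds, $\int d\xi\,\mathcal I_J<\varepsilon N/g$ forces $\int d\xi\,\mathrm{Var}_\xi(Y_\xi)\ge cN/(\varepsilon g)$. By (C1) and Markov's inequality, this has probability at most $C\varepsilon$. ∎

## References

[1] S. Amari, Biol. Cybern. **27**, 77 (1977).

[2] M. Tsodyks and T. Sejnowski, Int. J. Neural Syst. **6**, 81 (1995).

[3] R. Monasson and S. Rosay, Phys. Rev. E **87**, 062813 (2013).

[4] T. Kühn and R. Monasson, *Information content in continuous attractor neural networks is preserved in the presence of moderate disordered background connectivity*, arXiv:2304.13334.

[5] N. Brunel and J.-P. Nadal, Neural Comput. **10**, 1731 (1998).

[6] M. Bethge, D. Rotermund and K. Pawelzik, Neural Comput. **14**, 2317 (2002).

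[7] X.-X. Wei and A. A. Stocker, Neural Comput. **28**, 305 (2016).

[8] J. H. J. Kim, I. Fiete and D. J. Schwab, *Superlinear precision and memory in simple population codes*, arXiv:2008.00629.

[9] O. Hendler, R. Segev and M. Shamir, *Limits of optimal decoding under synaptic coarse-tuning*, arXiv:2602.21758.

[10] S. Chatterjee, Ann. Statist. **35**, 1931 (2007); W.-K. Chen, A. Sen and Q. Wu, *Joint parameter estimations for spin glasses*, arXiv:2406.10760.

[11] A. P. Young, A. J. Bray and M. A. Moore, J. Phys. C **17**, L149 (1984).

[12] P. Le Doussal, M. Müller and K. J. Wiese, *Equilibrium avalanches in spin glasses*, arXiv:1110.2011.

[13] P. Lopatto, *Parisi measure of the Sherrington–Kirkpatrick model with external field*, arXiv:2610.00127.

[14] W. Górecki, X. Lu, C. Macchiavello and L. Maccone, *Mutual information bounded by Fisher information*, arXiv:2403.10248.

[15] H. S. Seung and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **90**, 10749 (1993).

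[16] R. G. Palmer and C. M. Pond, J. Phys. F **9**, 1451 (1979).

[17] C. M. Newman and D. L. Stein, *Ground state stability and the nature of the spin glass phase*, arXiv:2110.11229.

[18] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Secs. 4.4 and 5.2.

[19] H. Nishimori, Prog. Theor. Phys. **66**, 1169 (1981).

[20] R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).

[21] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
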